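# Making Automatic Differentiation Always Correct for Convolutional Networks with Maxpools

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Chun, and Lee (2024) proved that automatic differentiation (AD) with suitable proxy derivatives always returns a Clarke subderivative of a network with shared biases, provided that the network has no maxpools. With maxpools this fails. The known remedies are either randomized or have a worst-case overhead that grows linearly with the number of parameters. We remove the restriction for convolutional networks. We give a deterministic rule for breaking ties in maxpools under which AD is correct for every parameter value, input, and minibatch size. The overhead is at most logarithmic in the layer size, is constant for layers of at least logarithmic width, and does not grow with depth. Batch normalization, residual connections, and ReLU layers without biases are allowed. We also prove that no rule based only on the parameters and hidden activations can be always correct.

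## 1 Introduction

Neural networks are trained with derivatives obtained by automatic differentiation (AD). When a network contains ReLUs or maxpools, AD still yields the gradient at almost every parameter value (Lee et al., 2020; Bolte and Pauwels, 2021). At the other values one would like an element of the Clarke subdifferential (Clarke, 1990), but the chain rule does not guarantee one.

Bias parameters help. Lee et al. (2023) showed that AD always returns a Clarke subderivative if every neuron has its own bias. Park et al. (2024, Theorem 6) extended this to shared biases and minibatches, and Baumgärtner and Bethke (2024) proved related results for dense ReLU networks. These guarantees exclude maxpools, since a shared bias moves all entries of a pooling window together and cannot break a tie. For maxpools, Park et al. give a counterexample (their Lemma 7) and a sufficient test (their Theorem 8). They also observe non-trivial ties in thousands of training steps. Boustany (2024) studies the numerical effect of such ties.

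General-purpose methods handle maxpools at a price. The deterministic methods of Griewank (2013), Khan and Barton (2015), and Khan (2018) may propagate as many directions as there are parameters. Bolte et al. (2023, Section 5.2) list the reduction of this factor as an open question. Kakade and Lee (2018) achieve constant overhead with a random direction, and are correct with probability one. Hückelheim et al. (2026) enumerate branches, of which there can be exponentially many. To our knowledge, no earlier method for deep networks with maxpools is at once deterministic, always correct, and nearly as cheap as backpropagation.

**Table 1:** Methods for computing a Clarke subderivative. Here $W$ is the number of parameters. The first two rows apply to more general programs than ours.

| Reference | Maxpools | Deterministic | Correct? | Worst-case overhead |
|---|---|---|---|---|
| Khan and Barton (2015) | ✓ | ✓ | always | $O(W)$ |
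| Kakade and Lee (2018) | ✓ | ✗ | almost surely | $O(1)$ |
| Park et al. (2024), Theorem 6 | ✗ | ✓ | always | $O(1)$ |
| Park et al. (2024), Theorem 8 | ✓ | ✓ | if a test succeeds | extra backward passes and linear programs |
| Ours (Theorem 1) | ✓ | ✓ | always | $O(1)$ at logarithmic width, logarithmic in general |

**Contributions.**

- Theorem 1 extends Theorem 6 of Park et al. to convolutional networks with any number of maxpools. The backward pass is unchanged. We change only which maximizer each pooling window records.
- Corollary 2 shows that averaging the outputs over minibatches gives a Clarke subderivative of the averaged loss.
- Lemmas 3 and 4 rule out two simpler approaches: reading ties off the hidden activations, and probing an arbitrary layer with a few forward or backward passes.

**Organization.** Section 2 defines the networks and AD. Section 3 states the results, Section 4 applies them to common architectures, and Section 5 concludes. The proofs are in the appendices.

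## 2 Problem setup and notations

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for concatenation. For a locally Lipschitz $f$, the Bouligand subdifferential $\partial^{\mathsf B}f(w)$ consists of the limits of $\nabla f$ along differentiability points converging to $w$. Its convex hull is the Clarke subdifferential $\partial^{\mathsf C}f(w)$.

A continuous $\rho:\mathbb R\to\mathbb R$ is *piecewise-analytic* if $\mathbb R$ splits into finitely many intervals of positive length, on each of which $\rho$ agrees with a function analytic on $\mathbb R$. Its one-sided derivatives are $D^-\rho$ and $D^+\rho$. It is *quasi-convex* if $\rho(y)\le\max\{\rho(x),\rho(z)\}$ whenever $x\le y\le z$. All monotone activations are quasi-convex, as are HardSwish, SiLU, and GELU.

### 2.2 Neural networks

We use the framework of Park et al. (2024). Given a minibatch $z_0=X\in\mathbb R^{N_0\times B}$ and parameters $w=w_1\oplus\dots\oplus w_L\in\mathbb R^W$, let
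$$y_l=\tau_l(z_{0:l-1},w_l),\qquad z_l=\phi_l(\rho_l(y_l)),\qquad \Psi(w;X)=\ell(z_L).$$
The maps $\tau_l$ and $\ell$ are analytic, $\rho_l$ is piecewise-analytic and acts entrywise, and $\phi_l$ is a pooling map.

Layer $l$ *has biases* if $w_l=u_l\oplus b_l$ and every entry of $\tau_l$ is an analytic function of $(z_{0:l-1},u_l)$ plus exactly one coordinate of $b_l$. Otherwise we write $w_l=u_l$.

**Definition 1.** *A layer is "plain" if $\phi_l$ is the identity, and it has biases whenever $\rho_l$ is not differentiable.*

These are the layers allowed in Theorem 6 of Park et al. We add a second kind, omitting the indices of the layer and the sample.

**Definition 2.** *A layer is "convolutional" if the pre-activations of each sample are indexed by channels $c\in[C]$ and positions $p\in[P]$, and*
$$y_{c,p}=r_{c,p}+g_c\sum_{k=1}^K u_{c,k}\,x_{\gamma(c),k,p}+(h_c+b_c),\tag{1}$$
*subject to the following.*

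- *The weights $u_{c,k}$ are the coordinates of $u_l$, in lexicographic order. The map $\gamma$ splits the channels into $G$ non-empty groups. We allow $K=0$.*
- *Each list $(x_{\gamma,k,p})_p$, and the list $(r_{c,p})_{c,p}$, has one source, which is the input or the output of an earlier convolutional layer. Each item of the list is a fixed entry of that source for the same sample, or the constant $0$.*
- *$g_c$ is an analytic, nowhere-zero function of $z_{0:l-1}$, and $h_c$ is an analytic function of $(z_{0:l-1},u_l)$. They may differ between samples, but not between positions.*
- *Either $b_l=(b_1,\dots,b_C)$ and $\rho_l$ is quasi-convex, or the term $h_c+b_c$ is absent and $\rho_l$ is the identity.*
- *With $a_i=\rho_l(y_i)$ and $a_0=0$, the outputs are $z_j=\max_{i\in\mathcal I_j}a_i$ for arbitrary non-empty windows $\mathcal I_j\subset\{0\}\cup([C]\times[P])$.*

**Condition 1.** *Every layer of $\Psi$ is designated as plain or convolutional, and satisfies the corresponding definition.*

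Eq. (1) covers fully-connected layers and convolutions with any stride, dilation, grouping, or zero padding. The term $r$ is a residual connection. Singleton windows mean that there is no pooling. Section 4 gives more examples.

For a convolutional layer $l$, define
$$T_l=(K+1)CP+\sum_j|\mathcal I_j|,\qquad S_l=(GK+C)P\le T_l.$$
Up to a constant, $T_l$ is the cost of directly evaluating Eq. (1) and the pooling for one sample. The number $S_l$ counts the entries of the unfolded input and of the pre-activation.

### 2.3 Automatic differentiation

AD applies the chain rule with the following proxies and returns $D^{\mathsf{AD}}\Psi(w;X)$.

- Each bias coordinate $\beta\in[W]$ has a number $\lambda_\beta\in[0,1]$. At a pre-activation $y$ with that bias, AD uses $\lambda_\beta D^-\rho_l(y)+(1-\lambda_\beta)D^+\rho_l(y)$. The usual convention $\mathrm{ReLU}'(0)=0$ is $\lambda_\beta=1$.
- In a layer without biases, $\rho_l$ is differentiable and AD uses its derivative.
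- In each window, AD *selects* one maximizing index and differentiates through it.

All arithmetic is exact. Real arithmetic, comparisons, memory accesses, and word operations on integers of logarithmic length cost one unit each. So does finding the first non-constant term of a one-sided Taylor expansion of $\rho_l$. For a piecewise-polynomial activation this is a finite case distinction, and for SiLU or GELU it needs two derivatives.

## 3 Main results

Section 3.1 gives the tie-breaking rule and its guarantee. Section 3.2 explains why simpler rules do not suffice. The proofs are in Appendices C and D.

### 3.1 Correctness of AD for networks satisfying Condition 1

Put $s_k=-1$ if $k$ is a bias coordinate with $\lambda_k=1$, and $s_k=+1$ otherwise. Define
$$\eta_n=\Big(s_k\,2^{-n^{W+1-k}}\Big)_{k\in[W]}.$$
This sequence tends to zero and does not depend on $w$, $X$, or $\ell$.

**Theorem 1.** *Let $\Psi$ satisfy Condition 1, with $\lambda_\beta\in\{0,1\}$ for the biases of convolutional layers. Let AD use the indices selected by Algorithm 1. Then the following hold for all $w$, $B$, and $X$.*

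*(i) $D^{\mathsf{AD}}\Psi(w;X)\in\partial^{\mathsf C}\Psi(w;X)$.*

*(ii) If all $\lambda_\beta$ lie in $\{0,1\}$, then $\Psi(\cdot\,;X)$ is differentiable at $w+\eta_n$ for all large $n$, and*
$$D^{\mathsf{AD}}\Psi(w;X)=\lim_{n\to\infty}\nabla\Psi(w+\eta_n;X)\in\partial^{\mathsf B}\Psi(w;X).$$

*(iii) Algorithm 1 is deterministic and does not use $\ell$. Given the values of the forward pass, its worst-case cost is*
$$O\Big(B\sum_{l\text{ convolutional}}\big(T_l+S_l\log(S_l+1)\big)\Big),$$
*with an absolute implied constant.*

If all layers are plain, Theorem 1 gives Theorems 4 and 6 of Park et al. It also gives their Theorem 1: when every bias feeds a single entry, $\lambda_\beta$ can be chosen to match any Clarke proxy at the given point.

A correct selection always exists, so the difficulty is to find one cheaply. We perturb each parameter by its own infinitesimal, with later parameters perturbed more. Every activation becomes a power series, and each window selects the largest series. These series can have exponentially many terms. Keeping only the leading terms seems insufficient, because they may cancel in a convolution. Two observations overcome this.

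First, trainable weights limit the cancellation. Suppose that the difference of two patches has leading monomial $m$ with coefficient vector $v\neq0$. The corresponding outputs differ by
$$\Big(\langle u,v\rangle+\sum_k v_k\varepsilon_k\Big)m+\text{smaller terms},$$
where $\varepsilon_k$ perturbs the weight $u_k$. The bracket is non-zero even if $\langle u,v\rangle=0$. Hence the smaller terms are never needed.

Second, the $P^2$ pairs of patches need not be treated separately. Once the patches are suitably sorted, every vector $v$ is a sum of vectors belonging to adjacent pairs. Only $P$ vectors are multiplied by the weights, as in the forward pass.

**Algorithm 1** Selection of maxpool indices (details in Appendix C.2)

```
1: for each sample and each convolutional layer, in increasing order do
2:   for each group of channels do
3:     sort the P patches and the zero patch, using the earlier tables
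4:     find the leading monomial m_t and vector v_t of each adjacent pair
5:     compute <u_c, v_t> for all t and all channels c of the group
6:     prepare range sums of these products                     (Lemma 9)
7:   sort the activations and the constant 0 as power series    (Lemma 10)
8:   store the leading terms of adjacent differences in a table (Lemma 7)
9:   in each window, select the index that is last in the sorted order
```

Several ingredients are known. Ordering by infinitesimals is the symbolic perturbation of Edelsbrunner and Mücke (1990) and Yap (1990). Perturbing later layers more follows Lee et al. (2023) and Park et al. (2024, Lemma 12). Fixing a branch before the backward pass appears in Griewank (2013), Khan (2018), and Kakade and Lee (2018). Our tables are analogous to suffix arrays with adjacent common prefixes (Manber and Myers, 1993). Our contribution is the pair of observations above, which makes the perturbation computable in nearly linear time.

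Since $\eta_n$ is the same for all inputs, the outputs for different minibatches are compatible.

**Corollary 2.** *In the setting of Theorem 1, let $X_1,\dots,X_J$ be minibatches and let $\mathcal R=\frac1J\sum_j\Psi(\cdot\,;X_j)$. Then $\frac1J\sum_jD^{\mathsf{AD}}\Psi(w;X_j)\in\partial^{\mathsf C}\mathcal R(w)$ for every $w$.*

Thus AD on a random minibatch is an unbiased estimate of a Clarke subderivative of $\mathcal R$, as the stochastic subgradient analysis of Davis et al. (2020) assumes. Arbitrary Clarke subderivatives of the summands do not have this property.

### 3.2 Limits of simpler tie-breaking rules

Algorithm 1 carries information from the input through every layer before a maxpool. The hidden activations alone do not contain enough information, even if a tie may be split fractionally.

**Lemma 3.** *For every $L$ there are a network of $L$ convolutional ReLU layers with biases, pooling only in layer $L$, and a parameter $w$ with the following property. Suppose that the proxy gradient of each window has coordinates summing to one and depends only on $w$, $y_{1:L}$, and $z_{1:L}$. Then $D^{\mathsf{AD}}\Psi(w;X)\notin\partial^{\mathsf C}\Psi(w;X)$ for some $X$.*

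This strengthens Lemma 7 of Park et al., which concerns the first-index rule, and the proof builds on their example. It also covers the averaging and hybrid rules of Boustany (2024).

Theorem 1 allows arbitrary analytic layers after the last maxpool, but uses the form (1) before it. A layer accessed only through forward and backward passes admits no comparable rule.

**Lemma 4.** *For $n\ge2$ and $Q\in\mathbb R^{n\times n}$, consider the layer $z_j=\max\{(Qu)_j+b,\ b\}$, $j\in[n]$, at $(u,b)=0$. Suppose that a deterministic rule selects the indices without seeing the loss, and accesses $Q$ through at most $n-2$ products $Qv$ or $Q^\top v$. Then, for some $Q$ and some linear loss, the output of AD is not a Clarke subderivative.*

## 4 Application to practical networks

**Architectures.** Batch normalization with mean $\mu_c$, variance $\sigma_c^2$, and stabilizer $\epsilon_0>0$ has the form (1), with
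$$K=1,\qquad G=C,\qquad g_c=(\sigma_c^2+\epsilon_0)^{-1/2},\qquad h_c=-u_{c,1}g_c\mu_c.$$
Group and instance normalization with trainable scale and shift have the same form. Hence Theorem 1 applies to VGG11, VGG11-BN, and ResNet18. For these three networks, Park et al. verified correctness along particular training runs. With Algorithm 1 it holds at every parameter value.

Windows may overlap or mix channels, so maxout is covered. A ReLU layer without biases is obtained from the identity activation and the windows $\{0,i\}$. In that case Algorithm 1 also chooses the slope of each ReLU at zero.

**Overhead.** Since $S_l\le T_l$, the overhead relative to direct evaluation is always $O(\max_l\log(S_l+1))$. For an ungrouped convolution with $K,C\ge\log(S_l+1)$, we have $S_l\log(S_l+1)\le2KCP$, so the overhead is constant. A normalization layer following this convolution has $S=2CP$, and its sorting cost is absorbed as well.

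## 5 Conclusion

Maxpools need not spoil the correctness of AD for convolutional networks. A deterministic choice among the maximizers, computable in nearly linear time, makes AD return a Clarke subderivative everywhere.

The result assumes exact arithmetic, and we report no experiments. It does not cover average pooling or attention whose outputs feed a later maxpool as features, or parameters reused across layers. The question of Bolte et al. (2023) for general programs is not settled here.

## References

N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

L. Baumgärtner and F. Bethke. Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning. arXiv:2407.09639, 2024.

J. Bolte, R. Boustany, E. Pauwels, and B. Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. In *ICLR*, 2023.

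J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188, 2021.

R. Boustany. On the numerical reliability of nonsmooth autodiff: a MaxPool case study. *TMLR*, 2024.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.

H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 9, 1990.

A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software*, 28, 2013.

J. Hückelheim, J. Larson, and M. Menickelly. Branch-extended automatic differentiation. arXiv:2611.08637, 2026.

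S. Kakade and J. D. Lee. Provably correct automatic subdifferentiation for qualified programs. In *NeurIPS*, 2018.

K. A. Khan. Branch-locking AD techniques for nonsmooth composite functions and nonsmooth implicit functions. *Optimization Methods and Software*, 33, 2018.

K. A. Khan and P. I. Barton. A vector forward mode of automatic differentiation for generalized derivative evaluation. *Optimization Methods and Software*, 30, 2015.

W. Lee, S. Park, and A. Aiken. On the correctness of automatic differentiation for neural networks with machine-representable parameters. In *ICML*, 2023.

W. Lee, H. Yu, X. Rival, and H. Yang. On correctness of automatic differentiation for non-differentiable functions. In *NeurIPS*, 2020.

U. Manber and G. Myers. Suffix arrays: a new method for on-line string searches. *SIAM Journal on Computing*, 22, 1993.

S. Park, S. Chun, and W. Lee. What does automatic differentiation compute for neural networks? In *ICLR*, 2024.

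C.-K. Yap. Symbolic treatment of geometric degeneracies. *Journal of Symbolic Computation*, 10, 1990.

## A Additional notations and definitions

Fix $w$ and $X$. We identify a function analytic near $w$ with its Taylor series in $\varepsilon_1,\dots,\varepsilon_W$, where the argument is $w+(s_k\varepsilon_k)_k$. The point $w+\eta_n$ corresponds to $\varepsilon=\delta_n:=(2^{-n^{W+1-k}})_k$.

**Order of monomials.** Write $\varepsilon^\alpha\succ\varepsilon^{\alpha'}$ if $\alpha_k<\alpha'_k$ at the first index where $\alpha$ and $\alpha'$ differ. This total order respects multiplication, and every non-empty set of monomials has a largest element. In particular, $1\succ\varepsilon_W\succ\dots\succ\varepsilon_1$, and $\varepsilon_k$ exceeds every non-constant monomial in $\varepsilon_1,\dots,\varepsilon_{k-1}$.

When discussing layer $l$, we call its variables *new* and those of earlier layers *old*. For old monomials $m,m'$ and new monomials $\mu,\mu'$,
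$$m\mu\succ m'\mu'\iff m\succ m',\ \text{ or }\ m=m'\text{ and }\mu\succ\mu'.\tag{2}$$

**Leading terms.** For a series $F\ne0$, its leading term $\operatorname{lt}(F)=\kappa m$ is its non-zero term with the largest monomial. We store it as the pair $(m,\kappa)$. We set $\operatorname{lt}(0)=(\bot,0)$, where $\bot$ is below all monomials. Leading terms are multiplicative. Declaring $F>0$ when $\kappa>0$ orders the series totally.

On pairs, whose coefficients may be zero, define
$$(m,\kappa)\boxplus(m',\kappa')=\begin{cases}(m,\kappa)&m\succ m',\\(m',\kappa')&m'\succ m,\\(m,\kappa+\kappa')&m=m'.\end{cases}$$
A $\boxplus$-sum consists of the largest monomial present and the sum of the coefficients attached to it. Hence $\boxplus$ is associative. We have $\operatorname{lt}(F+F')=\operatorname{lt}(F)\boxplus\operatorname{lt}(F')$ unless two non-zero leading terms cancel. In particular, this holds when $F,F'\ge0$.

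**Tables.** A *table* for series $F_0,\dots,F_n$ is a data structure that returns any $\operatorname{lt}(F_i-F_j)$ in a number of operations bounded by an absolute constant. For now, a comparison of monomials counts as one operation. Appendix C.3 justifies this.

## B Technical lemmas for main proofs

**Lemma 5.** *If $F\neq0$ is a convergent series with $\operatorname{lt}(F)=\kappa\varepsilon^\alpha$, then $F(\delta_n)/\delta_n^\alpha\to\kappa$.*

*Proof.* Group the other terms of $F$ by the first index $k$ at which their exponent differs from $\alpha$. This gives
$$F=\kappa\varepsilon^\alpha+\sum_{k=1}^W\varepsilon_1^{\alpha_1}\cdots\varepsilon_{k-1}^{\alpha_{k-1}}\varepsilon_k^{\alpha_k+1}F_k,$$
where each $F_k$ converges absolutely and is bounded near zero. At $\delta_n$, the $k$-th summand divided by $\delta_n^\alpha$ is
$$O\Big(2^{-n^{W+1-k}+\sum_{j>k}\alpha_jn^{W+1-j}}\Big),$$
which tends to zero. ∎

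**Lemma 6.** *Let $d_0,\dots,d_J$ be series in old variables, not all zero. Let $m$ be the largest of their leading monomials, and let $v_j$ be the coefficient of $m$ in $d_j$. For reals $u_j$ and distinct new variables $\varepsilon_{i_j}$, put*
$$F=d_0+\sum_{j=1}^J(u_j+\varepsilon_{i_j})d_j,\qquad \kappa=v_0+\sum_{j=1}^Ju_jv_j.$$
*If $\kappa\ne0$, then $\operatorname{lt}(F)=\kappa m$. If $\kappa=0$, then $v_j\ne0$ for some $j\ge1$, and $\operatorname{lt}(F)=v_j\varepsilon_{i_j}m$ for the such $j$ with largest $i_j$.*

*Proof.* The terms of $F$ with old part $m$ sum to $(\kappa+\sum_{j\ge1}v_j\varepsilon_{i_j})m$. This is non-zero, since $v_1=\dots=v_J=0$ would imply $\kappa=v_0\ne0$. All other terms have a smaller old part. The claim follows from Eq. (2). ∎

Part (a) of the next lemma is standard (Alon and Schieber, 1987).

**Lemma 7.** *(a) A list of $n$ pairs can be preprocessed in $O(n\log(n+1))$ operations so that the $\boxplus$-sum of any interval takes $O(1)$ operations.*

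*(b) Suppose that any $\operatorname{lt}(F_i-F_j)$ can be computed in $q\ge1$ operations. Then $F_0,\dots,F_n$ can be sorted, and a table for them built, in $O(qn\log(n+1))$ operations.*

*Proof.* (a) Index the list from zero and pad it with $(\bot,0)$ to a power-of-two length. For each dyadic block, store the suffix sums of its left half and the prefix sums of its right half. For $i<j$, the smallest block containing both has $i$ and $j$ in different halves. The sum over $[i,j]$ is then the sum of two stored values. The block is determined by the highest bit of $i\operatorname{xor}j$, which can be tabulated. An interval of length one is read directly.

(b) Merge sort gives $F_{(0)}\le\dots\le F_{(n)}$, and we record the rank of each series. For $i<j$, the difference $F_{(j)}-F_{(i)}$ is the sum of the non-negative gaps $F_{(t)}-F_{(t-1)}$ with $i<t\le j$. Its leading term is therefore the $\boxplus$-sum of theirs. Apply (a) to the leading terms of the gaps. ∎

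The cost of a query in (b) does not depend on $q$. This is why costs do not compound across layers.

## C Proofs of results in Section 3.1

In Appendices C.1 and C.2 we assume that all $\lambda_\beta$ lie in $\{0,1\}$.

### C.1 The selected branch

We define analytic functions $\hat y_l,\hat a_l,\hat z_l$ recursively, starting from $\hat z_0=X$.

1. Put $\hat y_l=\tau_l(\hat z_{0:l-1},\cdot)$.
2. Consider an entry $\hat y$ with constant term $y$. Let $\sigma$ be the sign of the series $\hat y-y$, with $\sigma=+$ if this series is zero. Define $\hat a$ by applying to $\hat y$ the analytic piece of $\rho_l$ on side $\sigma$ of $y$.
3. In a plain layer, put $\hat z_l=\hat a_l$. In a convolutional layer, let $\hat z_j$ be the largest of the series $\hat a_i$ with $i\in\mathcal I_j$, where $\hat a_0=0$.

Let $\hat\Psi=\ell(\hat z_L)$. If an entry $\hat y$ has bias coordinate $\beta$, then $\hat y-y-s_\beta\varepsilon_\beta$ has no constant term and involves only variables preceding $\beta$. Therefore
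$$\operatorname{lt}(\hat y-y)=s_\beta\varepsilon_\beta.\tag{3}$$

**Lemma 8.** *Select in every window an index with the largest series $\hat a_i$. Then these indices are maximizers at $w$, and the conclusion of Theorem 1(ii) holds.*

*Proof.* An inequality between series implies the weak inequality between their constant terms. By induction on $l$, the hatted and unhatted quantities therefore agree at $w$, and the selected indices are maximizers.

At each activation, AD uses the derivative of the piece chosen in step 2. In a layer with biases this follows from Eq. (3). In any other layer it holds because $\rho_l$ is differentiable. The ordinary chain rule now gives $D^{\mathsf{AD}}\Psi(w)=\nabla\hat\Psi(w)$.

Say that a statement holds *eventually* if, for every large $n$, it holds on some neighborhood of $w+\eta_n$. If $F\ge0$ as a series, then the function $F$ is eventually non-negative. For $F>0$ this follows from Lemma 5 and continuity. For $F=0$ the function vanishes near $w$.

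Suppose that $z_j=\hat z_j$ eventually for all $j<l$. Then $y_l=\hat y_l$ eventually. For each entry and any fixed $\theta>0$, we eventually have $0\le\sigma(\hat y-y)<\theta$. Hence $\rho_l(y_l)=\hat a_l$ eventually. In each window, $\hat z_j-\hat a_i\ge0$ as a series for all $i\in\mathcal I_j$. There are finitely many such conditions, so $z_l=\hat z_l$ eventually.

By induction, $\Psi=\hat\Psi$ eventually. Thus $\Psi$ is differentiable at $w+\eta_n$ for large $n$, and
$$\nabla\Psi(w+\eta_n)=\nabla\hat\Psi(w+\eta_n)\to\nabla\hat\Psi(w)=D^{\mathsf{AD}}\Psi(w).\qquad∎$$

### C.2 Processing one layer

Fix a sample and a convolutional layer. Unhatted symbols now denote values at $w$, and $\varepsilon_{c,k}$ is the variable of $u_{c,k}$.

Assume that each earlier convolutional layer has a table for its series $\hat a_i$, including $\hat a_0=0$. Each of its outputs is one of these series, identified by the selected index. The input needs no preprocessing, since its entries are constants. We can thus find in $O(1)$ operations the leading term of the difference of any two items with the same source.

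Suppose that $K\ge1$, fix a group, and omit its index. Add a zero patch by setting $\hat x_{k,0}=0$. For $p,q\in\{0,\dots,P\}$, define:

- $m(p,q)$, the largest leading monomial among $\hat x_{k,p}-\hat x_{k,q}$, $k\in[K]$;
- $v=v(p,q)\in\mathbb R^K$, the coefficients of $m(p,q)$ in these $K$ differences;
- $k^*$, the last index with $v_{k^*}\ne0$.

The *summary* of $(p,q)$ for a channel $c$ of the group is
$$\big(m(p,q),\ \langle u_c,v\rangle,\ k^*,\ v_{k^*}\big).$$
If all the differences vanish, or if $K=0$, we put $m(p,q)=\bot$ and $v=0$, and omit the last two items.

**Lemma 9.** *After $O(KCP+S_l\log(S_l+1))$ operations, any summary for any channel is available in $O(1)$ operations.*

*Proof.* The case $K=0$ is trivial. Otherwise, in each group choose a channel $c_0$ and put $\xi_p=\sum_k\varepsilon_{c_0,k}\hat x_{k,p}$. If $m(p,q)=\bot$, then $\xi_p=\xi_q$. If not, Lemma 6 with $d_0=0$ and all $u_j=0$ gives
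$$\operatorname{lt}(\xi_p-\xi_q)=v_{k^*}\,\varepsilon_{c_0,k^*}\,m(p,q).\tag{4}$$
The earlier tables yield this term in $O(K)$ operations. By Lemma 7(b), we can sort $\xi_{p_0}\le\dots\le\xi_{p_P}$ and build their table in $O(KP\log(P+1))$ operations. By Eq. (4), that table returns $m(p,q)$, $k^*$, and $v_{k^*}$.

It remains to obtain $\langle u_c,v\rangle$. Compute $m^t=m(p_t,p_{t-1})$ and $v^t=v(p_t,p_{t-1})$ for $t\in[P]$, in $O(KP)$ operations. By Eq. (4) and the sorting, the last non-zero coordinate of each non-zero $v^t$ is positive.

Let $i<j$, and let $m$ be the largest $m^t$ with $i<t\le j$. If $m=\bot$, the patches $p_i$ and $p_j$ coincide. Otherwise, write their difference as the sum of the adjacent differences. It contains no monomial above $m$, and the coefficient vector of $m$ is
$$\sum_{i<t\le j,\ m^t=m}v^t.$$
This vector is non-zero. Indeed, at the last coordinate where some summand is non-zero, all summands are non-negative. Hence $m=m(p_j,p_i)$ and the vector is $v(p_j,p_i)$. In both cases,
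$$\big(m(p_j,p_i),\langle u_c,v(p_j,p_i)\rangle\big)=(m^{i+1},\langle u_c,v^{i+1}\rangle)\boxplus\dots\boxplus(m^j,\langle u_c,v^j\rangle).$$
Exchanging the two positions negates $v$. So it suffices, for each channel, to compute the $P$ products $\langle u_c,v^t\rangle$ and apply Lemma 7(a). The total cost is $O\big(GKP\log(P+1)+KCP+CP\log(P+1)\big)$. ∎

**Lemma 10.** *After the preprocessing of Lemma 9, any $\operatorname{lt}(\hat a_i-\hat a_j)$ can be computed in $O(1)$ operations.*

*Proof.* **Step 1: pre-activations in one channel.** The term $h_c+b_c$ cancels, so
$$\hat y_{c,p}-\hat y_{c,q}=(\hat r_{c,p}-\hat r_{c,q})+\sum_k(u_{c,k}+\varepsilon_{c,k})\,\hat g_c\,(\hat x_{k,p}-\hat x_{k,q}).$$
The series $\hat g_c$ is old and has constant term $g_c\ne0$. Multiplication by it preserves leading monomials and scales leading coefficients by $g_c$. Compute
$$(m,\kappa)=\operatorname{lt}(\hat r_{c,p}-\hat r_{c,q})\boxplus\big(m(p,q),\,g_c\langle u_c,v\rangle\big).$$
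If $m=\bot$, the difference is zero. Otherwise, by Lemma 6, its leading term is $\kappa m$ when $\kappa\ne0$, and $g_cv_{k^*}\varepsilon_{c,k^*}m$ when $\kappa=0$.

**Step 2: layers without biases.** Here $\hat a_i=\hat y_i$. Differences within a channel are covered by Step 1. So is $\hat y_{c,p}-\hat a_0$, on taking $q=0$ and $\hat r_{c,0}=0$. For $c\ne c'$,
$$\hat y_{c,p}-\hat y_{c',q}=(\hat r_{c,p}-\hat r_{c',q})+\sum_k(u_{c,k}+\varepsilon_{c,k})\hat g_c\hat x_{\gamma(c),k,p}-\sum_k(u_{c',k}+\varepsilon_{c',k})\hat g_{c'}\hat x_{\gamma(c'),k,q}.$$
The $2K$ new variables are distinct, so Lemma 6 applies. Its pair $(m,\kappa)$ is a $\boxplus$-sum as in Step 1, now using the summary of $(p,0)$ for $c$ and that of $(0,q)$ for $c'$. If $\kappa=0$ and $m\neq\bot$, each summary with monomial $m$ supplies a candidate term as in Step 1. The candidate with the later variable is the leading term.

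**Step 3: layers with biases.** Let entry $i$ have bias coordinate $\beta$. By Eq. (3), $\hat y_i=y_i+s_\beta H_i$ with $\operatorname{lt}(H_i)=\varepsilon_\beta$. For small $t\ge0$, write
$$\rho_l(y_i+s_\beta t)=a_i+\kappa_it^{\nu_i}+O(t^{\nu_i+1}),$$
with $\kappa_i\ne0$ and $\nu_i\geq1$. If $\rho_l$ is constant on this side, put $\kappa_i=0$ and $\nu_i=1$ instead. The series $\Delta_i=\hat a_i-a_i$ has leading term $\kappa_i\varepsilon_\beta^{\nu_i}$, or is zero if $\kappa_i=0$. Put $\Delta_0=0$. There are three cases.

*Case 1: $a_i\ne a_j$.* The leading term is the constant $a_i-a_j$.

*Case 2: $i$ and $j$ lie in one channel and $y_i=y_j$.* Both entries use the same expansion. If $\kappa_i=0$ or $H_i=H_j$, the difference is zero. Otherwise, for every $\nu\ge1$,
$$H_i^\nu-H_j^\nu=(H_i-H_j)\sum_{e=0}^{\nu-1}H_i^eH_j^{\nu-1-e},$$
and the last sum has leading term $\nu\varepsilon_\beta^{\nu-1}$. The lowest order $\nu=\nu_i$ therefore dominates, and
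$$\operatorname{lt}(\hat a_i-\hat a_j)=s_\beta\,\nu_i\kappa_i\,\varepsilon_\beta^{\nu_i-1}\operatorname{lt}(\hat y_i-\hat y_j).$$
Step 1 supplies the last factor, and also detects whether $H_i=H_j$.

*Case 3: all remaining pairs.* Now $\hat a_i-\hat a_j=\Delta_i-\Delta_j$. We claim that its leading term is $\operatorname{lt}(\Delta_i)\boxplus\operatorname{lt}(-\Delta_j)$. This is clear if either series is zero. It is also clear for different channels, whose leading monomials are powers of different variables.

We may thus assume that the channel is the same, $y_i<y_j$, $\rho_l(y_i)=\rho_l(y_j)$, and $\kappa_i\kappa_j\ne0$. Suppose that $s_\beta=+1$. Quasi-convexity gives $\rho_l\le\rho_l(y_i)$ on $[y_i,y_j]$. Hence $\kappa_i<0$, and some $y\in(y_i,y_j)$ has $\rho_l(y)<\rho_l(y_j)$. For $t>0$, the inequality $\rho_l(y_j)\le\max\{\rho_l(y),\rho_l(y_j+t)\}$ then forces $\rho_l(y_j+t)\ge\rho_l(y_j)$. So $\kappa_j>0$. For $s_\beta=-1$, the reflected argument gives $\kappa_j<0<\kappa_i$. In both cases $\Delta_i$ and $-\Delta_j$ have the same sign, so their leading terms do not cancel. ∎

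### C.3 Proof of Theorem 1

**Part (ii).** By Lemmas 10 and 7(b), we can sort the series $\hat a_i$ of the current layer and build their table. This provides the assumption of Appendix C.2 for later layers. By induction, Algorithm 1 selects a largest series in every window, and Lemma 8 applies.

**Part (iii).** For one layer and one sample, Lemma 9 costs $O(KCP+S_l\log(S_l+1))$. Sorting the activations costs $O(CP\log(CP+1))$, and scanning the windows costs $O(\sum_j|\mathcal I_j|)$. The sum is the stated bound, provided that monomials can be compared in constant time.

For this we use the theorem of Dietz and Sleator (1987). It gives a deterministic data structure for a list that supports two operations in $O(1)$ worst-case time each: inserting an item directly after a given item, and deciding which of two items comes first.

For each sample, keep a decreasing list $\Lambda$, without repetitions, of $1$ and all monomials in the tables of finished layers. By Eq. (4) and the formulas in Lemma 10, each monomial used in the current layer has the form $m\mu$, where $m\in\Lambda$ and $\mu$ involves at most two new variables. Store it as a pointer to $m$ together with the exponents of $\mu$. By Eq. (2), a comparison takes $O(1)$ operations.

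Once the activations are sorted, sort the at most $CP$ monomials of their non-zero gaps and remove repetitions. Take those with $\mu\ne1$ in increasing order, and insert each into $\Lambda$ directly after its old part $m$. By Eq. (2), $\Lambda$ remains decreasing. Then build the table using pointers into $\Lambda$. This adds $O(CP\log(CP+1))$ operations.

**Part (i).** We use the averaging argument of Park et al. (2024, Lemmas 14 and 15). Replace each $\lambda_\beta$ of a plain layer by an independent Bernoulli variable with mean $\lambda_\beta$. Algorithm 1 never reads these numbers, so its selections do not change.

The output of AD is a sum over paths in the computation graph. Each path contains at most one activation proxy from each layer, and proxies in different layers are independent. Hence the expected output equals the original $D^{\mathsf{AD}}\Psi(w;X)$. By part (ii), each of the finitely many realizations lies in $\partial^{\mathsf B}\Psi(w;X)$. Their mean lies in $\partial^{\mathsf C}\Psi(w;X)$. ∎

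### C.4 Proof of Corollary 2

Suppose first that all $\lambda_\beta$ lie in $\{0,1\}$. By Theorem 1(ii), $\mathcal R$ is differentiable at $w+\eta_n$ for large $n$, and the average output is $\lim_n\nabla\mathcal R(w+\eta_n)\in\partial^{\mathsf B}\mathcal R(w)$. In general, take expectations as in part (i), using the same Bernoulli variables for all minibatches. ∎

## D Proofs of results in Section 3.2

### D.1 Proof of Lemma 3

Take $B=1$, one channel, eight positions, and $y_{l,p}=u_lz_{l-1,p}+b_l$ with $\rho_l=\mathrm{ReLU}$. Layer $L$ pools over $\{1,\dots,4\}$ and $\{5,\dots,8\}$. The loss is the first output minus the second. Set $(u_1,b_1)=(0,1)$, and $(u_l,b_l)=(1,0)$ for $l\ge2$.

Every entry of $y_{1:L}$ and $z_{1:L}$ equals $1$, whatever the input. Hence the proxy gradients $\theta,\theta'\in\mathbb R^4$ of the two windows do not depend on $X$.

Let $X=x\oplus x'$, where $x,x'\in\{0,1\}^4$ are non-constant. At every parameter value, the two windows contain the same set of values. Thus $\Psi(\cdot\,;X)\equiv0$. The $u_1$-coordinate of the output of AD is $\langle\theta,x\rangle-\langle\theta',x'\rangle$, and correctness requires it to vanish. Fix $x'$ and compare $x=e_i$ with $x=e_i+e_j$, where $e_i,e_j$ are distinct standard basis vectors. This gives $\theta_j=0$ for every $j$, contradicting $\sum_j\theta_j=1$. ∎

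### D.2 Proof of Lemma 4

Run the rule with $Q=0$. Put $\theta_j=1$ if it selects the first entry of window $j$, and $\theta_j=-1$ otherwise. There are at most $n-2$ query vectors. So there is a vector $\alpha\ne0$ orthogonal to all of them and to $\theta$.

For $Q=\alpha\alpha^\top$ all these queries again return zero, so the rule makes the same selections. Since $\sum_j\theta_j\alpha_j=0$, there are $i,j$ with $\theta_i\alpha_i>0>\theta_j\alpha_j$. With $t=\langle\alpha,u\rangle$, we have
$$z_k=b+\tfrac12\big(\alpha_kt+|\alpha_k||t|\big).$$
Take $\ell(z)=z_i/|\alpha_i|-z_j/|\alpha_j|$. The terms in $|t|$ cancel, so $\Psi$ is linear. AD assigns to $z_k$ the $u$-gradient $\frac12(1+\theta_k)\alpha_k\alpha$. Its output therefore differs from $\nabla_u\Psi$ by
$$\frac12\Big(\frac{\theta_i\alpha_i}{|\alpha_i|}-\frac{\theta_j\alpha_j}{|\alpha_j|}\Big)\alpha=\alpha\ne0.\qquad∎$$

## E Discussion on Algorithm 1 and Theorem 1

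**Size of the numbers.** The points $w+\eta_n$ occur only in the analysis, and the algorithm does not hide work in very long numbers. To see this, suppose that $g_c=1$, $h_c=0$, the activations are ReLU or the identity, and $X,w$ have integer entries of size at most $R\ge1$. Let $K$ and $S$ be the maxima over the convolutional layers.

The series of these layers are then integer polynomials. A bound $U\ge1$ on the sums of their absolute coefficients grows in one layer to at most
$$(1+K(R+1))U+R+1\le(K+2)(R+1)U.$$
Every coefficient handled by Algorithm 1 is a signed sum of $O(S)$ coefficients of these polynomials, each possibly multiplied by a weight. It therefore has $O(L\log((K+2)(R+1))+\log S)$ bits. Apart from the term $\log S$, this is also the worst-case length of the values in an exact forward pass.

**Comparison with Theorem 8 of Park et al.** Their test requires a direction in the parameters of the pooling layer itself. This direction must separate the selected entry, to first order, from every tied entry with a different AD gradient. Consider the example of Appendix D.1 with $L\ge2$. All entries of a window have the same gradient in $(u_L,b_L)$, while their gradients in $u_1$ are not all equal. The test therefore fails for every choice of indices. Theorem 1 applies at this point, as it does at every other.
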